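# Graphic Lasso: Accuracy for the Multi-Layer Model by Square Roots

Claude

*Autonomous unpublished manuscript*

## 1 Discussion about the Statement

The multi-layer model of Hu [1] describes $K$ precision matrices of size $p\times p$, $p\ge2$, through shared sparse networks:

$$\Omega^k=\Theta_0+\sum_{l=1}^r u_{lk}\Theta_l,\qquad \|\Theta_0\|_0\le b_0,\qquad \|\Theta_l\|_0\le b\quad(l=1,\dots,r). \tag{1}$$

Any identifiability conditions may be added to (1). The budgets $b_0,b$ are nonnegative integers, and we write $q=b_0+rb$. Let $S^k$ be the sample covariance of layer $k$, and let $Q^k(\Omega)=\operatorname{tr}(S^k\Omega)-\log|\Omega|$. Call an estimate $\{\hat\Omega^k\}$ *admissible* if its matrices are symmetric positive definite, have the form (1), and satisfy

$$\sum_{k=1}^K Q^k(\hat\Omega^k)\le\sum_{k=1}^K Q^k(\Omega^k). \tag{2}$$

Theorem 2.1 of [1] takes the budgets as fixed. It asserts that, with probability tending to 1, admissible estimates obey

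$$\sum_{k=1}^K\|\hat\Omega^k-\Omega^k\|_F\le CK\left(C_1\,q\sqrt{\frac{\log p}{n}}+C_2\sqrt{\frac{p\log p}{n}}\right), \tag{3}$$

with constants that do not depend on $p$ or $n$. Section 2 gives a proof by expanding a square and applying $\log x\le x-1$. We work under two assumptions.

- **(A1)** The true matrices have the form (1), and their eigenvalues lie in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$.
- **(A2)** The observations $X^k_i\sim N(0,\Sigma^k)$, for $i\le n$ and $k\le K$, are independent. Here $\Sigma^k=(\Omega^k)^{-1}$ and $S^k=\frac1n\sum_i X_i^k(X_i^k)^T$.

The second is the sampling model behind the likelihood, which is implicit in [1]. Two further points need to be made explicit.

1. **What is counted.** We let $\|\cdot\|_0$ count off-diagonal entries, which allows $q$ to stay fixed while $p$ grows. Counting the diagonal as well only shrinks the class (1), so our upper bounds cover both conventions.

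2. **How $p$ grows.** No range of $(p,n)$ is given in [1]. For fixed $K$ and $q$, we prove (3) whenever $p\to\infty$ and $p=O(n\log p)$. The next proposition shows that neither condition can be relaxed. It is not used in Section 2.

**Proposition 1.** *Let $K=2$, $r=1$, $p\ge3$ and $n\to\infty$, and fix $b_0,b,C,C_1,C_2$. There are a model satisfying (A1)–(A2) and an admissible estimate with the following properties.*

*(a) If $p$ is fixed, (3) fails with probability bounded away from 0.*

*(b) If $p/(n\log p)\to\infty$, (3) fails with probability tending to 1.*

*Proof.* With $(u_{11},u_{12})=(1,-1)/\sqrt2$, every pair of diagonal matrices has the form (1). Take $\Omega^1=I$ and $\hat\Omega^2=\Omega^2=\operatorname{diag}(2,1,\dots,1)$. The variables $s_j=S^1_{jj}$ are independent copies of $\chi_n^2/n$. Put

$$G=\sum_{j<p}(s_j-1-\log s_j)\ge0,\qquad \hat\Omega^1=\operatorname{diag}\left(\frac1{s_1},\dots,\frac1{s_{p-1}},\,1+\frac G{s_p}\right).$$

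Then $Q^1(\hat\Omega^1)-Q^1(I)=-\log(1+G/s_p)\le0$, so the estimate is admissible. Almost surely it also meets the orthonormality and full-rank conditions in Proposition 1 of [1].

For (a), $\sqrt n(1/s_1-1)$ converges in law to $N(0,2)$, while the right side of (3) is a constant times $n^{-1/2}$.

For (b), $n(s_j-1-\log s_j)$ converges in law to $\chi^2_1$, and $P(\chi_1^2>1)>0.3$. So with probability tending to 1, at least $p/4$ of the independent terms of $G$ exceed $1/n$, and $s_p\le2$. The error is then at least $G/s_p\ge p/(8n)$, whose ratio to the right side of (3) diverges. $\square$

## 2 A simple proof

Write $\|\cdot\|_2$ for the spectral norm, and set

$$\eta=\frac1{\tau_1}\sqrt{\frac{24\log(pK)}{n}},\qquad \varepsilon=\left(\frac{3p}{\tau_1^2n}+3q\eta^2\right)^{1/2}.$$

**Theorem 2.1.** *Assume (A1), (A2) and*

$$(1+\sqrt{2q})\,\eta\le\frac1{2\tau_2}. \tag{4}$$

*With probability at least $1-62/(pK)$, every admissible estimate satisfies*

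$$\sum_{k=1}^K\|\hat\Omega^k-\Omega^k\|_F\le K\left(8\tau_2^2\,\varepsilon+16\tau_2^3\,\varepsilon^2\right). \tag{5}$$

*In particular, let $p\to\infty$ and $p=O(n\log p)$. If $K$ and $q$ are fixed, then (4) holds eventually, and (3) holds with probability tending to 1. The bound (3) also holds with probability tending to 1 for growing $K$ and $q$, provided that $\log K=O(\log p)$ and (4) is satisfied.*

*Proof.* Let $\Delta^k=\hat\Omega^k-\Omega^k$. Let $E^k$ agree with $S^k-\Sigma^k$ on the support of $\Delta^k$ and vanish elsewhere. Then $E^k$ is symmetric and $\operatorname{tr}(S^k\Delta^k)=\operatorname{tr}((\Sigma^k+E^k)\Delta^k)$. We check below that, with the stated probability, all admissible estimates satisfy

$$\max_k\|E^k\|_2\le\frac1{2\tau_2},\qquad \frac1K\sum_{k=1}^K\|E^k\|_F^2\le\varepsilon^2. \tag{6}$$

**One layer.** Drop the index $k$. Using positive definite square roots, put $R=\Omega^{1/2}$ and $H=\hat\Omega^{1/2}-R$, so that

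$$\Delta=RH+HR+H^2. \tag{7}$$

Since $\Sigma=R^{-2}$, this gives

$$\operatorname{tr}(S\Delta)=2\operatorname{tr}(R^{-1}H)+2\operatorname{tr}(ERH)+\operatorname{tr}\big(H(\Sigma+E)H\big).$$

The matrix $I+R^{-1}H$ is similar to $R^{-1/2}\hat\Omega^{1/2}R^{-1/2}$, so its eigenvalues are positive. Applying $\log x\le x-1$ to each of them,

$$\log|\hat\Omega|-\log|\Omega|=2\log|I+R^{-1}H|\le2\operatorname{tr}(R^{-1}H).$$

Subtract the second relation from the first. We have $\|R\|_2\le\sqrt{\tau_2}$, and $\Sigma+E\succeq I/(2\tau_2)$ by (6). Hence

$$Q(\hat\Omega)-Q(\Omega)\ge\frac1{2\tau_2}\|H\|_F^2-2\sqrt{\tau_2}\,\|E\|_F\|H\|_F. \tag{8}$$

**All layers.** Let $h=(\frac1K\sum_k\|H^k\|_F^2)^{1/2}$. Average (8) over $k$. By (2), (6) and Cauchy–Schwarz, $h^2/(2\tau_2)\le2\sqrt{\tau_2}\,\varepsilon h$, so $h\le4\tau_2^{3/2}\varepsilon$. Now (7) gives

$$\frac1K\sum_{k=1}^K\|\Delta^k\|_F\le2\sqrt{\tau_2}\,h+h^2\le8\tau_2^2\,\varepsilon+16\tau_2^3\,\varepsilon^2,$$

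which is (5).

**The noise bound (6).** We use two standard facts about $Z=\chi_n^2/n-1$. The first is the tail bound $P(|Z|\ge t)\le2e^{-nt^2/8}$ for $0<t<1$ [2, Example 2.11]. Take $t=\tau_1\eta$, which is at most $1/2$ by (4). Apply the bound to $v^TS^kv/v^T\Sigma^kv-1$ for every $k$ and for the $p^2$ vectors $v=e_i$ and $v=e_i\pm e_j$, $i<j$. By polarization and $\Sigma^k\preceq I/\tau_1$,

$$\max_{k,i,j}|S^k_{ij}-\Sigma^k_{ij}|\le\eta, \tag{9}$$

except with probability at most $2Kp^2(pK)^{-3}\le2/(pK)$.

The second fact is that $\mathbb EZ^2=2/n$ and $\mathbb EZ^4=12(n+4)/n^3\le60/n^2$. Let $J^k$ index the rows of $\Omega^k$ with no nonzero off-diagonal entry. It omits at most $q$ indices, and the Gaussian coordinates in $J^k$ are independent. Chebyshev's inequality therefore gives

$$\sum_{k=1}^K\sum_{j\in J^k}(S^k_{jj}-\Sigma^k_{jj})^2\le\frac{3Kp}{\tau_1^2n}, \tag{10}$$

except with probability at most $60/(pK)$.

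Neither (9) nor (10) involves the estimate. Suppose both hold. By (1), each $E^k$ has at most $2q$ nonzero off-diagonal entries, so $\|E^k\|_2\le\eta+\sqrt{2q}\,\eta\le1/(2\tau_2)$. Each $E^k$ has at most $3q$ nonzero entries not counted in (10), and (9) bounds them by $\eta$. This proves (6).

**The rate (3).** If $p=O(n\log p)$, then $p/n=O(\sqrt{p\log p/n})$. Also, (4) gives $q\eta^2\le\sqrt q\,\eta/\tau_2$. So when $\log K=O(\log p)$, both $\varepsilon$ and $\varepsilon^2$ are

$$O\left(\sqrt{\frac{q\log p}{n}}+\sqrt{\frac{p\log p}{n}}\right),$$

and (3) follows from $\sqrt q\le q$. For fixed $K$ and $q$, condition (4) holds eventually because $\log p/n=O(\log^2p/p)\to0$. $\square$

**Remark 1.** The entrywise bound (9) alone gives (6), and hence (5), with $\varepsilon$ replaced by $\eta\sqrt{p+2q}$. For fixed $K$, this already yields (3) in the customary regime $(p+q)\log p/n\to0$, for any distribution under which (9) holds with $\eta=O(\sqrt{\log p/n})$. The bound (10) is needed only to reach larger $p$ and to remove a logarithm.

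This shorter version also handles fixed $p$. Replacing $\log(pK)$ in $\eta$ by any $L\ge\log(pK)$ that respects (4) makes (9) hold with probability at least $1-2e^{-L}$. So for fixed $p,K,q$, the rate in (3) holds in the $O_P$ sense.

**Remark 2.** The closest earlier argument is that of Rothman, Bickel, Levina and Zhu [3, Theorem 1] for the penalized estimator. The proof in [1] uses the same expansion, and the entrywise bound (9) is the standard input to both. The argument of [3] treats the log-determinant in three steps:

- a Taylor expansion with an integral remainder;
- an eigenvalue bound for the Kronecker products in that remainder, on a small sphere around the truth;
- a convexity argument that places the estimate inside the sphere, assuming $(p+q)\log p/n\to0$.

The third step is absent from [1], but that route needs it. For $\Omega=I$ and $\Delta=tI$ the remainder is $p(t-\log(1+t))$, which has no quadratic lower bound for large $t$. Self-concordance [4, Section 4.1] supplies a global bound on the remainder, but that bound is not quadratic and still has to be inverted jointly over the layers.

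Inequality (8) replaces all three steps. Its curvature comes from the trace term, which is exactly quadratic in $H$, so it holds at any distance from the truth and can simply be summed over $k$. It also gives a sharper result: under the assumptions of Theorem 2.1, whenever $\varepsilon=O(1)$ the bound (5) has order $K\sqrt{(p+q\log(pK))/n}$.

**Remark 3.** Factoring the precision matrix is a known device. Khare, Oh, Rahman and Rajaratnam [5] use convexity of the Gaussian loss in the Cholesky factor to estimate a sparse factor. Bounding the log-determinant of a change of variables by a trace is familiar from proofs of Talagrand's transport inequality [6, 7].

Here the square roots need not be sparse, and $S^k$ may be singular. The step that makes the device work is to replace $S^k$ by the positive definite matrix $\Sigma^k+E^k$ *before* passing to square roots. I do not know of an earlier use of this combination.

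## 3 Next

- Like [1], the proof uses (1) only through the sparsity of each layer. It leaves open how far the shared networks can reduce the factor $K$.
- For growing budgets, (4) requires $q\log(pK)$ to be at most a small multiple of $n$. Larger budgets are not treated here.
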